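# On the Least Variance of Rank-One Online Gradient Recursions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cooijmans and Martens (2019) reduced the variance of Unbiased Online Recurrent Optimization (UORO) by reshaping its noise. We determine how much can be gained by any unbiased online estimator that keeps UORO's single accumulator, allowing arbitrary adaptive coefficients. Consider $T\ge2$ steps, $H\ge 2\log_2^2T$ units, unit activations of dimension $d\ge2$, and transition Jacobians of norm at most $1+\varepsilon$, where $0\le\varepsilon\le1$. If activations and loss gradients carry independent random signs, the least worst-case second moment, relative to that of the true gradient, is $\Theta(H\min\{d,\ \log T+\varepsilon T\})$. For UORO it is $\Theta(HT)$. We also treat every known, stable, time-invariant linear system with orthonormal activations and independent Gaussian loss gradients. There an integral of the resolvent gives the least long-run second moment up to an absolute constant.

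**Keywords:** recurrent neural networks, online differentiation, variance lower bounds

## 1 Introduction

A learner that assigns credit online must summarize its past before it knows which parts will matter. In a recurrent network the exact summary is the Jacobian of the state with respect to the parameters. Real-Time Recurrent Learning (RTRL; Williams and Zipser, 1989) maintains this matrix at a cost that rules out large networks.

UORO (Ollivier et al., 2015; Tallec and Ollivier, 2018) replaces the Jacobian by a random rank-one matrix with the right mean. Cooijmans and Martens (2019) traced its variance to two projections, one across units and one across time. They proposed measuring the variance of the *total* gradient estimate, and minimized it over a family of noise-shaping matrices. Their analysis requires these matrices to be independent of the noise, and the noise to be independent across time.

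In this paper we drop both requirements and ask how much variance must remain. If the Jacobian were available, a single random projection would inflate the second moment by a factor of about $H$. We show that building the rank-one estimate recursively costs more. For wide networks with temporally decorrelated activations of high enough dimension and decorrelated losses, the worst-case factor is of order $H\log T$ even when no transition expands. If transitions may expand by a fixed amount, it is of order $HT$, and plain UORO is already optimal up to a constant.

## 2 Outline of the Paper

Section 3 fixes notation and Section 4 reviews earlier work. Section 5 defines the estimators and the measure of variance.

Section 6 contains our main contribution, a lower bound for all adaptive rank-one recursions, with an extension to higher rank for non-expansive transitions. Section 7 constructs estimators that attain it.

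Section 8 turns from the worst case to individual time-invariant systems and gives matching bounds for each. The appendices prove the supporting inequalities.

## 3 Online Differentiation in Recurrent Networks

Let $h_1,\dots,h_T\in\mathbb R^H$ be the states of a network with parameter $W\in\mathbb R^{H\times d}$. We assume that a change in $W$ propagates to first order as

$$\delta h_t=A_t\,\delta h_{t-1}+\delta W a_t,\qquad \delta h_0=0 .$$

We call $A_t$ the *transition* and $a_t\in\mathbb R^d$ the *activation*. A standard network has this form if its preactivations are taken as the state. In that case $a_t=(f(h_{t-1}),x_t,1)$ and $A_t=W_{\rm rec}\operatorname{diag}f'(h_{t-1})$.

Let $b_t$ be the gradient of the loss at time $t$ with respect to $h_t$. The total gradient is the $H\times d$ matrix

$$g=\sum_{t\le T}\sum_{s\le t}b^{(t)}_sa_s^\top,\qquad b^{(t)}_s=(A_t\cdots A_{s+1})^\top b_t .$$

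Every sequence $(A_t,a_t,b_t)$ arises from some network: take $h_t=A(x_t)h_{t-1}+Wa(x_t)$ with losses $b(x_t)^\top h_t$. Like Cooijmans and Martens, we hold $W$ fixed while the estimates are summed.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the spectral norm, and $\|\cdot\|_*$ for the sum of singular values. The symbol $\asymp$ means equality up to absolute constant factors.

## 4 Other Approaches to the Variance Problem

Mujika et al. (2018) and Cooijmans and Martens (2019) avoid the projection across units by propagating a matrix, at a cost of $O(H^3)$ per step. Mujika et al. also show that this projection costs UORO a factor of order $H$. Marschall et al. (2020) survey these and related methods.

The closest optimality result is that of Benzing et al. (2019), who construct the minimum-variance unbiased low-rank approximation of a given matrix. This settles a single compression step. It does not bound what a sequence of dependent steps can achieve. Li et al. (2023) compare evolution strategies that share parameter noise over windows of time, and find that sharing it throughout is best in that family. The small-noise limit of their method is the forward gradient (Baydin et al., 2022). We know of no published lower bound that grows with $T$ and covers arbitrary adaptive recursions.

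Several of our tools are classical:

- The noise in Section 7.1 is a Gaussian form of the dilation of a contraction (Sz.-Nagy, 1953). Reading a response from its correlations is the fluctuation–dissipation principle (Kubo, 1966).
- Section 7.2 combines the separated dyadic blocks of Greengard and Rokhlin (1987) with reweighted random truncation (Tallec and Ollivier, 2017).
- Section 8 expands a transfer function in reproducing kernels, in the manner of Coifman and Rochberg (1980).
- Appendix A uses the method of mixtures (de la Peña et al., 2004).

## 5 Rank-One Recursions

### 5.1 Definition

With independent $u_t\sim\mathcal N(0,I)$ and invertible matrices $Q_t$, the estimator of Cooijmans and Martens is

$$\tilde h_t=A_t\tilde h_{t-1}+Q_tu_t,\qquad \tilde w_t=\tilde w_{t-1}+Q_t^{-\top}u_ta_t^\top,\qquad \hat g=\sum_t(b_t^\top\tilde h_t)\,\tilde w_t ,\tag{1}$$

started from zero. We retain only the way it uses the accumulator $\tilde w_t$.

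**Definition 1.** A *rank-one recursion* is an estimator of the form

$$\tilde w_t=\gamma_t\tilde w_{t-1}+v_ta_t^\top,\qquad \hat g=\sum_{t\le T}\bigl(y_t\tilde w_{t-1}+q_ta_t^\top\bigr).$$

The matrix $\tilde w_0$ is a function of a random seed. The scalars $\gamma_t,y_t$ and vectors $v_t,q_t$ are arbitrary measurable functions of the seed and of $(A_s,a_s,b_s)_{s\le t}$.

A *rank-$r$ recursion* keeps $r$ accumulators. Each new accumulator and each output is a linear combination of the previous $r$ accumulators plus a term $va_t^\top$, with coefficients of the same kind.

Computing the coefficients may take unlimited time and memory. We call the recursion *unbiased* if the average of $\hat g$ over the seed is $g$. The individual outputs need not be unbiased.

The definition includes UORO with its greedy noise-dependent rescaling, Equation 1 with any online choice of $Q_t$, and the forward gradient. Kronecker-factored methods and methods that backpropagate through stored activations are not rank-one recursions.

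### 5.2 Measuring the Variance

We want to compare the estimate with the gradient itself, so we must exclude gradients that vanish through cancellation across time.

**Definition 2.** A *white instance* consists of fixed transitions $A_t$, unit vectors $\bar a_t$, and vectors $\bar b_t$ that are not all zero. The data are $a_t=\sigma_t\bar a_t$ and $b_t=\sigma'_t\bar b_t$, where all $\sigma_t,\sigma'_t$ are independent uniform signs.

On a white instance,

$$\mathcal E:=\mathbb E\|g\|^2=\sum_t\sum_{s\le t}\|b^{(t)}_s\|^2 ,$$

and an unbiased estimator has mean total variance $\mathbb E\|\hat g\|^2-\mathcal E$. Define

$$R_r(H,d,T,\varepsilon)=\inf\ \sup\ \mathbb E\|\hat g\|^2/\mathcal E .$$

The supremum is over white instances with $\|A_t\|_{\rm op}\le1+\varepsilon$. The infimum is over rank-$r$ recursions that are unbiased for every realization of such an instance.

### 5.3 The Variance of Shaped Noise

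For a jointly Gaussian, centered scalar $y$ and vector $v$,

$$\mathbb E\bigl[y^2\|v\|^2\bigr]=\mathbb E[y^2]\,\mathbb E\|v\|^2+2\|\mathbb E[yv]\|^2\le \mathbb E[y^2]\bigl(\mathbb E\|v\|^2+2\|\operatorname{Cov}v\|_{\rm op}\bigr).\tag{2}$$

Let the $Q_t$ be fixed in advance. Averaging over the signs removes all cross-terms between different times, so Equation 1 has

$$\mathbb E\|\hat g\|^2=\sum_t\Bigl(\sum_{s\le t}\|Q_s^\top b_s^{(t)}\|^2\Bigr)\Bigl(\sum_{s\le t}\|Q_s^{-1}\|^2\Bigr)+2\mathcal E .\tag{3}$$

With $Q_t=I$ this is at most $(HT+2)\mathcal E$.

No fixed choice has a better worst-case order. Take $A_t=I$ and a single loss $\bar b_T=e_i$, so that $\mathcal E=T$. By Cauchy–Schwarz, the average of Equation 3 over $i$ is at least

$$\frac1H\sum_s\|Q_s\|^2\sum_s\|Q_s^{-1}\|^2\ge HT^2.$$

## 6 Variance Analysis

**Theorem 3.** *Let $d,T\ge2$ and $0\le\varepsilon\le1$.*

*(a) If $H\ge2\log_2^2T$, then*
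$$R_1(H,d,T,\varepsilon)\asymp H\min\{d,\ \log T+\varepsilon T\}.$$

*(b) If $H\ge2r\log_2^2T$, then*
$$R_r(H,d,T,0)\asymp \frac Hr\min\{d,\ \log T\}.$$

In particular, when $d\ge T$ the worst case of Section 5.3 can be improved by a factor of order $\min\{T/\log T,\,1/\varepsilon\}$, and no rank-one recursion improves it further. This section proves the lower bounds.

### 6.1 A Recursion Commits Too Early

Once a contribution has entered the accumulator, its direction cannot be revised until a similar activation returns. We exploit this by letting a later transition decide which directions matter.

Let $p=\lfloor H/2\rfloor$. Call the first $p$ coordinates of the state the *buffer*, and the others the *store*. Fix $N\le d-1$, $k\le p$, and times $0=t_0<\dots<t_N<T$. Put $\bar a_s=e_n$ on the block $I_n=(t_{n-1},t_n]$, and $\bar a_s=e_{N+1}$ after $t_N$.

Let $\Theta_1,\dots,\Theta_N$ be independent $k\times H$ matrices whose rows form a uniformly random orthonormal frame in the buffer. Let $i$ be independent and uniform on $\{1,\dots,k\}$.

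**Lemma 4.** *Suppose a family of white instances with these activations, indexed by $(\Theta,i)$, has the following properties.*

1. *For each $n$, the transitions up to time $t_n$ depend only on $\Theta_1,\dots,\Theta_{n-1}$.*
2. *The only nonzero loss is at time $t_N+1$. Write $\sigma'$ for its sign.*
3. *For $s\in I_n$, the buffer part of $b_s^{(t_N+1)}$ is $\sigma'\alpha_s\Theta_n^\top e_i$, for constants with $\sum_{s\in I_n}\alpha_s^2\ge1/2$.*
4. *Every instance has $\mathcal E\le3N$.*

*If $k=\lceil\ln(N+1)\rceil$, every unbiased rank-one recursion has $\sup\mathbb E\|\hat g\|^2/\mathcal E\ge pN/108$ over the family. If $k=rN$, every unbiased rank-$r$ recursion has $\sup\mathbb E\|\hat g\|^2/\mathcal E\ge pN/(1368r)$.*

*Proof.* Expectations are over the seed, the signs, $\Theta$ and $i$. We may assume $\mathbb E\|\hat g\|^2<\infty$.

Put $\zeta_n=\sum_{s\in I_n}\alpha_s\sigma_s$, and let $\eta_n\in\{-1,1\}$ be its sign. For a matrix $w$ with columns $w_n$, define

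$$X(w)=\sum_{n\le N}\eta_n\Theta_nw_n\in\mathbb R^k .$$

By Property 3, $\sigma'e_i^\top X(g)=\sum_n|\zeta_n|$. Since $\mathbb E\zeta_n^4\le3(\mathbb E\zeta_n^2)^2$, Hölder's inequality gives $\mathbb E|\zeta_n|\ge(\mathbb E\zeta_n^2/3)^{1/2}\ge1/\sqrt6$. Unbiasedness therefore implies

$$\mathbb E\bigl[\sigma'e_i^\top X(\hat g)\bigr]\ge N/\sqrt6 .\tag{4}$$

Restrict all matrices to their first $N$ columns, and let $\mathcal W$ be the span of the accumulators at time $t_N$. Outputs up to that time do not depend on $\sigma'$. Later outputs lie in $\mathcal W$, because later activations are $\pm e_{N+1}$. Hence

$$\Delta=\tfrac12\bigl(\hat g|_{\sigma'=1}-\hat g|_{\sigma'=-1}\bigr)\in\mathcal W,\qquad \mathbb E\|\Delta\|^2\le\mathbb E\|\hat g\|^2 .$$

The left side of Equation 4 equals $\mathbb E[e_i^\top X(\Delta)]$. Let $\{w^l\}$ be an orthonormal basis of $\mathcal W$. Neither $\mathcal W$ nor $X$ depends on $i$, so Cauchy–Schwarz gives

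$$\frac{N^2}6\le\mathbb E\|\hat g\|^2\cdot\frac1k\,\mathbb E\sum_l\|X(w^l)\|^2 .\tag{5}$$

Call a quantity indexed by $n$ *predictable* if it is determined by the seed, the activation signs and $\Theta_1,\dots,\Theta_{n-1}$.

*Rank one.* Let $\hat w^{(n)}$ be the first $n$ columns of $\tilde w_{t_n}$, scaled to unit norm unless they vanish. This matrix is predictable by Properties 1 and 2. During $I_n$ the earlier columns are only rescaled, all by the same factor. Thus

$$\hat w^{(n)}=\bigl(c_n\hat w^{(n-1)},\,z_n\bigr),\qquad c_n^2+\|z_n\|^2\le1,\tag{6}$$

where we take $c_n=0$ if $\hat w^{(n-1)}=0$. We call such a sequence of unit or zero matrices *nested*. Proposition 7 in Appendix A gives

$$p\,\mathbb E\|X(\hat w^{(N)})\|^2\le2k+4\ln(N+1)\le6k.$$

Equation 5 then yields $\mathbb E\|\hat g\|^2\ge pN^2/36$.

*Rank $r$.* At time $t_n$, the $n$th columns of the accumulators lie in a predictable subspace of dimension $r$. They stay there, because later activations are orthogonal to $e_n$. Proposition 8 gives $p\,\mathbb E\sum_l\|X(w^l)\|^2\le76rk$, so $\mathbb E\|\hat g\|^2\ge pN^2/(456r)$.

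Dividing by $3N$ proves both statements. ∎

### 6.2 Non-Expansive Transitions Cost a Logarithm

Take $N=\min\{\lfloor\log_2T\rfloor,d-1\}$ and blocks of halving length, $|I_n|=2^{N-n}$. Then $t_N=2^N-1<T$.

Choose $k$ as in Lemma 4. In either part of Theorem 3 the assumption on $H$ gives $Nk\le p$. We can therefore set aside $N$ disjoint *slots* of $k$ coordinates in the store.

At time $t_n+1$, for $1\le n\le N$, the transition overwrites slot $n$ with $\Theta_nh$, clears the buffer, and leaves the other coordinates alone. All other transitions are the identity. The rows of $\Theta_n$ are orthonormal and lie in the buffer, so every transition has norm at most one.

Let $e_{n,i}$ denote coordinate $i$ of slot $n$, and put

$$\bar b_{t_N+1}=\sum_{n\le N}|I_n|^{-1/2}e_{n,i}.$$

A perturbation of the buffer during $I_n$ reaches the loss only through slot $n$. Property 3 therefore holds with $\alpha_s=|I_n|^{-1/2}$, and the buffer contributes $N$ to $\mathcal E$.

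A perturbation of slot $n$ survives exactly when it occurs in $(t_n,t_N+1]$. This interval has $1+\sum_{m>n}2^{N-m}=|I_n|$ elements, so each slot contributes $1$. Hence $\mathcal E=2N$.

Properties 1 and 2 hold by construction. Since $N\ge\frac12\min\{d,\log_2T\}$, Lemma 4 gives the lower bound in part (b) and the logarithmic term in part (a).

### 6.3 Expansion Restores the Linear Factor

If $\varepsilon T<4$, the preceding bound already proves the lower bound in (a). Otherwise put

$$\ell=\lceil1/\varepsilon\rceil,\qquad t_n=n\ell,\qquad N=\min\{\lfloor(T-1)/\ell\rfloor,\,d-1\}\ge\tfrac18\min\{d,\varepsilon T\}.$$

Here $T\ge4$, so $k=\lceil\ln(N+1)\rceil\le\log_2^2T$ and hence $k\le p$.

We now use a single slot. Let $F_n$ *add* $\Theta_nh$ to it and clear the buffer, so that $\|F_n\|_{\rm op}\le\sqrt2$. Put $\lambda=2^{1/(2\ell)}\le1+\varepsilon$. Take $A_{t_n+1}=\lambda F_n/\sqrt2$ for $1\le n\le N$, and $A_t=\lambda I$ otherwise. Let $\bar b_{t_N+1}=\ell^{-1/2}e_{1,i}$.

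We have $F_N\cdots F_n=F_n$ and $\lambda^\ell=\sqrt2$. For $s\in I_n$ it follows that

$$b_s^{(t_N+1)}=\sigma'\alpha_s\bigl(\Theta_n^\top e_i+e_{1,i}\bigr),\qquad \alpha_s^2=\frac{\lambda^{2(t_n+1-s)}}{2\ell}\in\Bigl[\frac1{2\ell},\frac1\ell\Bigr].$$

Property 3 holds, and $\mathcal E\le2N+1/\ell\le3N$. Lemma 4 gives a lower bound of order $H\min\{d,\varepsilon T\}$. Taking the larger of this and the bound of Section 6.2 completes the lower bound in (a).

## 7 Variance Reduction

We now prove the upper bounds in Theorem 3.

The forward gradient keeps $\tilde w_t=Z$ for a standard Gaussian matrix $Z$ and outputs $\hat g=\langle g,Z\rangle Z$. By Equation 2 it achieves the ratio $Hd+2$. Averaging $r$ independent copies of a recursion gives $R_r\le1+R_1/r$. It remains to show that $R_1=O(H(\log T+\varepsilon T))$.

### 7.1 Stationary Noise

Put $\lambda=1+\varepsilon$ and $\bar A_t=A_t/\lambda$. A *job* consists of a source interval $S$ with last time $m$, and a target interval $U\subset[m,T]$. Its task is to estimate the terms of $g$ with $s\in S$ and $t\in U$.

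At the first time $s$ of $S$, the job draws $\tilde h_s\sim\mathcal N(0,I)$ and resets $\tilde w_s=\tilde h_sa_s^\top$. On the rest of $S$ it runs

$$\tilde h_s=\bar A_s\tilde h_{s-1}+(I-\bar A_s\bar A_s^\top)^{1/2}u_s,\qquad \tilde w_s=\lambda\tilde w_{s-1}+\tilde h_sa_s^\top .$$

After time $m$ it freezes $\tilde w$ and propagates $\tilde h_t=A_t\tilde h_{t-1}$. At each $t\in U$ it outputs $(b_t^\top\tilde h_t)\tilde w_t$.

For $s\in S$ we have $\operatorname{Cov}\tilde h_s=I$ and $\lambda^{m-s}\,\mathbb E[\tilde h_m\tilde h_s^\top]=A_m\cdots A_{s+1}$. Also $b_t^\top\tilde h_t=b_m^{(t)\top}\tilde h_m$. The output at time $t$ therefore has mean $\sum_{s\in S}b_s^{(t)}a_s^\top$, whatever the activations and losses are.

On a white instance, Equation 2 bounds its second moment:

$$\sum_{s\in S}\lambda^{2(m-s)}\,\mathbb E\bigl[(b_m^{(t)\top}\tilde h_m)^2\|\tilde h_s\|^2\bigr]\le(H+2)\,\lambda^{2|S|}\,|S|\,\|b_m^{(t)}\|^2 .\tag{7}$$

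### 7.2 Sampling a Time Scale

To compare Equation 7 with $\mathcal E$, we leave a gap between source and target that is as long as the source.

Let $n^\star=\lfloor\log_2\min\{T,1/\varepsilon\}\rfloor$, with $1/0=\infty$. For $0\le n\le n^\star$, the sources at level $n$ are the intervals $(2^nj,2^n(j+1)]$ for $j\ge0$. Define

$$\psi_0(s)=s,\qquad \psi_n(s)=2^n\bigl(\lceil s/2^n\rceil+1\bigr)\quad(1\le n\le n^\star),\qquad \psi_{n^\star+1}(s)=\infty .$$

These thresholds increase with $n$, and both $\psi_n$ and $\psi_{n+1}$ are constant on a source of level $n$. Give that source the target $[\psi_n,\psi_{n+1})\cap[1,T]$, and discard jobs with empty targets. Every pair $s\le t$ now belongs to exactly one job.

A job of length $\ell=2^n$ with $n<n^\star$ is active only during $(m-\ell,m+3\ell)$. Jobs at such a level with equal $j\bmod4$ never overlap, so they can share an accumulator. We call each such group a *channel*, and give each job at level $n^\star$ a channel of its own. The number of channels is

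$$C\le4n^\star+\lceil T/2^{n^\star}\rceil\le4\log_2T+2\varepsilon T+3 .$$

The estimator picks one channel uniformly at random, runs its jobs, and multiplies the outputs by $C$. It is an unbiased rank-one recursion.

### 7.3 Computing the Second Moment

For a job of length $\ell$, let $G=\{m,\dots,m+\lceil\ell/2\rceil-1\}$. If $s\in G$ and $t\in U$, then $m\le s\le t$ and $\|b_m^{(t)}\|\le\lambda^{\ell/2}\|b_s^{(t)}\|$. Therefore

$$\ell\,\|b_m^{(t)}\|^2\le2\lambda^\ell\sum_{s\in G}\|b_s^{(t)}\|^2 .\tag{8}$$

A given pair $(s,t)$ lies in $G\times U$ for at most five jobs. Indeed, the sets $G$ at one level are disjoint. At levels $1\le n<n^\star$, membership requires $\ell/2<t-s<3\ell$, which at most three powers of two satisfy. Levels $0$ and $n^\star$ add at most two more jobs.

Outputs at different times are orthogonal in expectation because of the loss signs. Combining Equations 7 and 8 with $\lambda^\ell\le e$ gives

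$$\mathbb E\|\hat g\|^2\le 2e^3C(H+2)\sum_{\rm jobs}\ \sum_{(s,t)\in G\times U}\|b_s^{(t)}\|^2\le10e^3C(H+2)\,\mathcal E .$$

This completes the proof of Theorem 3. ∎

### 7.4 Practical Considerations

For a general transition, the square root in Section 7.1 costs $O(H^3)$. For a standard network with $|f'|\le1$ and $\|W_{\rm rec}\|_{\rm op}\le\lambda$, write $\bar A_t=\bar WD_t$ with $\bar W=W_{\rm rec}/\lambda$ and $D_t$ diagonal. Then

$$I-\bar A_t\bar A_t^\top=(I-\bar W\bar W^\top)+\bar W(I-D_t^2)\bar W^\top .$$

The two parts can be sampled separately. After one factorization of $I-\bar W\bar W^\top$, a step costs $O(H^2+Hd)$, as in UORO.

The activations of such a network are usually correlated in time. If only the losses carry random signs, the bound of Section 7.3 holds with an extra factor $\|\sum_sa_sa_s^\top\|_{\rm op}$ and with $\mathcal E$ read as $\sum_{s\le t}\|b_s^{(t)}\|^2$. This follows from

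$$\Bigl\|\sum_sv_sa_s^\top\Bigr\|^2\le\Bigl\|\sum_sa_sa_s^\top\Bigr\|_{\rm op}\sum_s\|v_s\|^2.$$

Strong correlations can thus cancel the guaranteed gain.

## 8 Known, Time-Invariant Dynamics

The instances of Section 6 surprise the recursion with their transitions. We now suppose that the transition is a known constant matrix $A$ and that only the losses are unknown.

Let $A$ have spectral radius below one, and let $B$ be positive semidefinite. Let $\mu$ be the uniform probability measure on the complex unit disc. Define

$$K_j=B^{1/2}A^{j+1},\qquad \Phi(z)=B^{1/2}A(I-zA)^{-2}=\sum_{j\ge0}(j+1)K_jz^j,$$

$$\mathcal I=\int\frac{\|\Phi(z)\|_*}{\sqrt{1-|z|^2}}\,d\mu(z).$$

**Theorem 5.** *Let $A_t=A$ and $a_t=e_t\in\mathbb R^T$. Let $b_t=B^{1/2}\xi_t$ with independent $\xi_t\sim\mathcal N(0,I)$. Let $m_T$ be the infimum of $\mathbb E\|\hat g\|^2/T$ over rank-one recursions that are unbiased for every value of $\xi$. The recursions may depend on $A$, $B$ and $T$. Then*

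$$\operatorname{tr}B+\frac{\mathcal I^2}{860}\ \le\ \liminf_{T\to\infty}m_T\ \le\ \limsup_{T\to\infty}m_T\ \le\ \operatorname{tr}B+2\,\mathcal I^2 .$$

### 8.1 The Lower Bound

Assume $\mathbb E\|\hat g\|^2<\infty$. Let $\mathcal F_t$ be generated by the seed and $\xi_1,\dots,\xi_t$, and put $\Delta_t=\mathbb E[\hat g\mid\mathcal F_t]-\mathbb E[\hat g\mid\mathcal F_{t-1}]$. Then $\mathbb E\|\hat g\|^2\ge\sum_t\mathbb E\|\Delta_t\|^2$.

Unbiasedness gives $\mathbb E[b_t^\top\Delta_te_t]=\mathbb E[b_t^\top ge_t]=\operatorname{tr}B$. By Cauchy–Schwarz, column $t$ of $\Delta_t$ has second moment at least $\operatorname{tr}B$.

Let $\Delta'_t$ consist of the first $t-1$ columns of $\Delta_t$. Let $\hat w^{(t)}$ be the normalized first $t$ columns of $\tilde w_t$. This sequence is nested in the sense of Equation 6. Outputs before time $t$ are $\mathcal F_{t-1}$-measurable. On the first $t-1$ columns, every other output is a multiple of $\hat w^{(t-1)}$. Hence $\Delta'_t$ is a multiple of $\hat w^{(t-1)}$.

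Claim 9 and Proposition 10 in Appendix B provide real matrices $M_j$ such that, for every nested sequence,

$$\sum_{j\ge0}\langle M_j,K_j\rangle=\mathcal I,\qquad \sum_{n\le T}\Bigl\|\sum_{s\le n}M_{n-s}\hat w^{(n)}_s\Bigr\|^2\le32e\pi^2T\le860\,T .\tag{9}$$

Put $\Psi_t=\sum_{s<t}M_{t-1-s}^\top\xi_te_s^\top$. It is $\mathcal F_t$-measurable and has mean zero given $\mathcal F_{t-1}$, so

$$\mathbb E\langle\Delta'_t,\Psi_t\rangle=\mathbb E\langle\hat g,\Psi_t\rangle=\mathbb E\langle g,\Psi_t\rangle=\sum_{j\le t-2}\langle M_j,K_j\rangle\longrightarrow\mathcal I .$$

On the other hand,

$$\mathbb E\bigl[\langle\hat w^{(t-1)},\Psi_t\rangle^2\mid\mathcal F_{t-1}\bigr]=\Bigl\|\sum_{s<t}M_{t-1-s}\hat w_s^{(t-1)}\Bigr\|^2 .$$

Summing over $t$ and applying Cauchy–Schwarz with Equation 9 gives

$$(T\mathcal I+o(T))^2\le860\,T\sum_t\mathbb E\|\Delta'_t\|^2.$$

Adding the contributions $\operatorname{tr}B$ proves the lower bound.

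### 8.2 Sampling a Pole

If $\mathcal I=0$, then $g=\sum_tb_ta_t^\top$ can be output exactly. Otherwise take a measurable singular value decomposition $\Phi(z)=\sum_is_i(z)\,x_i(z)\,x_i'(z)^*$.

Draw $(z,i)$ with density $s_i(z)(1-|z|^2)^{-1/2}/\mathcal I$ with respect to $\mu$ and counting measure. Write $z=\rho e^{\mathrm i\omega}$, let $x,x'$ be the selected singular vectors, and draw a uniform phase $\varphi$. Start from $\tilde w_0=0$ and use

$$\gamma_t=\rho,\qquad v_t=\operatorname{Re}\bigl(e^{\mathrm i(\varphi-\omega t)}x'\bigr),\qquad q_t=b_t,$$

$$y_t=2\mathcal I\sqrt{1-\rho^2}\ \xi_t^\top\operatorname{Re}\bigl(e^{\mathrm i(\varphi-\omega(t-1))}x\bigr).$$

Since $x$ lies in the complex range of $B^{1/2}$, the scalar $y_t$ can be computed from $b_t$.

Let $j=t-1-s\ge0$. Averaging first over $\varphi$ and then over $(z,i)$ gives

$$\mathbb E\bigl[y_t\rho^jv_s^\top\mid\xi\bigr]=\xi_t^\top\operatorname{Re}\int\Phi(z)\bar z^j\,d\mu(z)=\xi_t^\top K_j=b_s^{(t)\top}.$$

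The recursion is therefore unbiased.

The output at time $t$ is linear in $\xi_t$ and does not involve the other losses, so different outputs are orthogonal in expectation. We also have $\|\tilde w_{t-1}\|^2\le1/(1-\rho^2)$ and $\mathbb E[y_t^2\mid z,i]=2\mathcal I^2(1-\rho^2)$. Each output thus has second moment at most $\operatorname{tr}B+2\mathcal I^2$. This completes the proof of Theorem 5. ∎

### 8.3 Two Examples

*Normal transitions.* Let $B=I$, and let $A$ be normal with eigenvalues satisfying $1/2\le|\lambda_j|<1$. Write $\tau_j=1/(1-|\lambda_j|)$ for the time constants. Equation 10 in Appendix B gives

$$\mathcal I=2\sum_j\frac{\arcsin|\lambda_j|}{\sqrt{1-|\lambda_j|^2}}.$$

The optimal second moment per step is therefore of order $(\sum_j\sqrt{\tau_j})^2$. For comparison, apply $\|A^jQ\|\,\|Q^{-1}\|\ge\|A^j\|_*$ and Cauchy–Schwarz to Equation 3. Every nonrandom choice of the $Q_t$, even one tailored to $A$, has long-run second moment at least $(\sum_j\tau_j)^2$ per step.

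*A queue.* Let $A$ be the shift on $H\ge2$ units, and let $B=e_He_H^\top$. Then

$$\|\Phi(z)\|_*^2=\sum_{j=0}^{H-2}(j+1)^2|z|^{2j}\asymp\min\{H,(1-|z|^2)^{-1}\}^3,$$

so $\mathcal I\asymp H$. The loss sees only one row of the Jacobian, and a rank-one matrix represents that row exactly. Nevertheless the best recursion has second moment of order $H^2$ per step, against $H$ for the true gradient. An argument based only on the rank of the Jacobian cannot detect this cost.

## 9 Conclusions

We have determined, up to constants, the worst-case second moment of unbiased rank-one recursions on white instances with $H\ge2\log_2^2T$. For activations of high enough dimension, UORO's temporal factor $T$ can be lowered to order $\log T+\varepsilon T$ and no further. For a known stable linear system with orthonormal activations and independent Gaussian loss gradients, a resolvent integral gives the optimum for that particular system.

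The hard instances in Section 6 have input-dependent transition matrices, and we do not claim that a standard network with the same norm bound realizes them. The lower bounds do not cover Kronecker-factored estimators or coefficients that use future losses. We have not optimized the constants or evaluated the estimators in training.

## Appendix A. Supporting Results on Random Frames

We use the notation of Section 6.1. Each $\Theta_n$ is independent of the $\sigma$-field $\mathcal G_n$ generated by the seed, the activation signs and $\Theta_1,\dots,\Theta_{n-1}$.

**Claim 6.** *For fixed $u\in\mathbb R^k$ and $z\in\mathbb R^H$,*
$$\mathbb E\exp(\sqrt p\,u^\top\Theta_nz)\le\exp(\|u\|^2\|z\|^2/2).$$

*Proof.* The vector $\Theta_n^\top u$ is uniform on the sphere of radius $\|u\|$ in the buffer. A coordinate of a uniform unit vector in $\mathbb R^p$ has vanishing odd moments. Its moment of order $2j$ is

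$$\frac{(2j-1)!!}{p(p+2)\cdots(p+2j-2)}\le\frac{(2j-1)!!}{p^j}.$$

Comparing the exponential series with that of a Gaussian gives the claim. ∎

**Proposition 7.** *If $\hat w^{(1)},\dots,\hat w^{(N)}$ is nested and predictable, then*
$$p\,\mathbb E\|X(\hat w^{(N)})\|^2\le2k+4\ln(N+1).$$

*Proof.* Put $Y_0=0$ and $Y_n=c_nY_{n-1}+\sqrt p\,\eta_n\Theta_nz_n$, so that $Y_N=\sqrt p\,X(\hat w^{(N)})$.

For $u\sim\mathcal N(0,I_k)$ we have $e^{\|Y\|^2/4}=\mathbb E_ue^{u^\top Y/\sqrt2}$. Let $\theta=2c_n^2/(1+c_n^2)\in[0,1]$. Claim 6, the inequality $\|z_n\|^2\le1-c_n^2$, and a Gaussian integral give

$$
\begin{aligned}
\mathbb E\bigl[e^{\|Y_n\|^2/4}\mid\mathcal G_n\bigr]
&\le\mathbb E_u\exp\Bigl(\frac{c_nu^\top Y_{n-1}}{\sqrt2}+\frac{(1-c_n^2)\|u\|^2}4\Bigr)\\
&=(2-\theta)^{k/2}e^{\theta\|Y_{n-1}\|^2/4}\\
&\le\exp\Bigl((1-\theta)\frac k2+\theta\,\frac{\|Y_{n-1}\|^2}4\Bigr)\\
&\le e^{k/2}+e^{\|Y_{n-1}\|^2/4}.
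\end{aligned}
$$

By induction, $\mathbb Ee^{\|Y_N\|^2/4}\le(N+1)e^{k/2}$. Jensen's inequality finishes the proof. ∎

**Proposition 8.** *Let $k=rN$, and let $V_1,\dots,V_N$ be predictable $H\times r$ matrices with orthonormal columns. Then $p\,\mathbb E\sup_w\|X(w)\|^2\le76k$, where $w$ ranges over unit matrices whose $n$th column lies in the range of $V_n$ for every $n$.*

*Proof.* The left side is $\mathbb E\|\Xi\|_{\rm op}^2$ for the $k\times k$ matrix

$$\Xi=\sqrt p\,(\eta_1\Theta_1V_1,\dots,\eta_N\Theta_NV_N).$$

Fix unit vectors $u,c$, and put $Z=u^\top\Xi c$. Applying Claim 6 conditionally for $n=N,\dots,1$ gives $\mathbb Ee^{xZ}\le e^{x^2/2}$ for all real $x$. Integrating over $x\sim\mathcal N(0,1/2)$ gives $\mathbb Ee^{Z^2/4}\le\sqrt2$.

The unit sphere of $\mathbb R^k$ has a $1/4$-net of at most $9^k$ points, and $\|\Xi\|_{\rm op}$ is at most twice the maximum of $|u^\top\Xi c|$ over pairs from the net (Vershynin, 2018, Chapter 4). Jensen's inequality now gives

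$$\mathbb E\|\Xi\|_{\rm op}^2\le16\ln(\sqrt2\cdot81^k)\le76k.\qquad∎$$

## Appendix B. Convolution against a Nested Sequence

For matrices $M_0,M_1,\dots$, let $\mathbf M_\ell$ be the block lower-triangular matrix with blocks $M_{t-s}$ for $1\le s\le t\le\ell$.

We will use the following integral, valid for $|w|<1$. Averaging over the argument of $z$ and substituting $x=|z|^2$ gives

$$\int\frac{d\mu(z)}{|1-\bar zw|^2\sqrt{1-|z|^2}}=\int_0^1\frac{dx}{(1-x|w|^2)\sqrt{1-x}}=\frac{2\arcsin|w|}{|w|\sqrt{1-|w|^2}}\le\frac\pi{\sqrt{1-|w|^2}} .\tag{10}$$

**Claim 9.** *There are real matrices $M_j$ with $\sum_j\langle M_j,K_j\rangle=\mathcal I$ and $\|\mathbf M_\ell\|_{\rm op}^2\le e\pi^2\ell$ for every $\ell$.*

*Proof.* Let $P(z)$ be the partial isometry in the polar decomposition of $\Phi(z)$, so that $\operatorname{tr}(P^*\Phi)=\|\Phi\|_*$. Define the complex matrices

$$M_j=(j+1)\int\frac{\bar z^jP(z)}{\sqrt{1-|z|^2}}\,d\mu(z).$$

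The $K_j$ decay geometrically, so we may sum under the integral to obtain $\sum_j\operatorname{tr}(M_j^*K_j)=\mathcal I$. Since $\sum_j(j+1)(\bar zw)^j=(1-\bar zw)^{-2}$, Equation 10 gives

$$\Bigl\|\sum_jM_jw^j\Bigr\|_{\rm op}\le\frac{\pi}{\sqrt{1-|w|^2}}.$$

Take $\rho^2=\ell/(\ell+1)$. Conjugating $\mathbf M_\ell$ by $\operatorname{diag}(\rho^tI)$ produces a section of the convolution with kernel $\rho^jM_j$. By Parseval's identity, its norm is at most $\pi\sqrt{\ell+1}$. Undoing the conjugation gives

$$\|\mathbf M_\ell\|_{\rm op}^2\le\rho^{-2(\ell-1)}\pi^2(\ell+1)=\pi^2\ell\,(1+1/\ell)^\ell\le e\pi^2\ell .$$

Replacing each $M_j$ by its real part preserves both conclusions. ∎

**Proposition 10.** *Suppose $\|\mathbf M_\ell\|_{\rm op}^2\le\kappa\ell$ for every $\ell$. Then every nested sequence satisfies*

$$\sum_{n\le T}\Bigl\|\sum_{s\le n}M_{n-s}\hat w_s^{(n)}\Bigr\|^2\le32\kappa T .$$

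*Proof.* Divide time into stretches, starting a new one whenever $c_n\hat w^{(n-1)}=0$. It suffices to prove the bound on one stretch, with its length $T'$ in place of $T$. A stretch that begins with the zero matrix has length one and contributes nothing.

On any other stretch, iterating Equation 6 yields vectors $v_s$ such that

$$\hat w_s^{(n)}=\pm\frac{v_s}{\sqrt{\Omega_n}},\qquad \Omega_n=\sum_{s\le n}\|v_s\|^2 .$$

The sign depends only on $n$, and $v_s=0$ before the stretch begins.

Since $\Omega_n$ is nondecreasing, the sets $J_j=\{n:4^{j-1}<\Omega_n\le4^j\}$ are consecutive, possibly empty, intervals. They satisfy $\sum_{s\in J_j}\|v_s\|^2\le4^j$. For $l\ge0$ and $n\in J_j$, put

$$x^l_n=\Omega_n^{-1/2}\sum_{s\in J_{j-l},\ s\le n}M_{n-s}v_s .$$

Applying the hypothesis on the interval $J_{j-l}\cup\dots\cup J_j$ gives

$$\sum_{n\in J_j}\|x_n^l\|^2\le4^{1-j}\cdot\kappa\,|J_{j-l}\cup\dots\cup J_j|\cdot4^{j-l}.$$

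Summing over $j$ gives $\sum_n\|x^l_n\|^2\le4^{1-l}(l+1)\kappa T'$. By the triangle inequality and Cauchy–Schwarz,

$$\Bigl(\sum_n\Bigl\|\sum_lx_n^l\Bigr\|^2\Bigr)^{1/2}\le\sqrt{\kappa T'}\sum_{l\ge0}2^{1-l}\sqrt{l+1}\le\sqrt{32\kappa T'} .\qquad∎$$
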